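# Posterior inconsistency of fully-connected Bayesian neural networks with weak penalties on the width

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong and Kim (2024) proved that fully-connected Bayesian neural networks (BNNs) of logarithmic depth adapt to unknown smoothness under very general priors on the weights. Their regression result assumes Gaussian noise and a prior proportional to $\exp(-r^2\log^5 n)$ on the width $r$. We determine how far these conditions can be relaxed. The critical penalty is $r^2\log^3 n$. Above a large multiple of it, the posterior is near-minimax even for non-Gaussian, heteroscedastic noise. Below a small multiple of it, the posterior is inconsistent unless the noise is exactly Gaussian. This failure occurs at every regression function and for every weight prior in their class, including the standard Gaussian prior. For correctly specified logistic regression, we show that the penalty $r^\alpha$ guarantees consistency when $\alpha>2d/(2\beta+d)$ and does not when $\alpha<2d/(2\beta+d)$. Both lower bounds use a new construction showing that these priors contain a white-noise component.

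## 1. Introduction

Bayesian neural networks are usually fitted to regression data with a Gaussian likelihood, whether or not the noise is believed to be Gaussian. For models of controlled complexity this is harmless: the posterior still concentrates at the conditional mean (Kleijn and van der Vaart, 2006).

Kong and Kim (2024) obtained near-minimax posterior concentration for fully-connected deep neural networks (DNNs), assuming only a lower bound on the prior density of the weights. Complexity is controlled through the width $r$. In their adaptive result, Theorem 5, the width has prior
$$\Pi_r(r)\propto \exp(-\lambda_n r^2),\qquad \lambda_n=\log^5 n. \tag{1}$$

This is a severe penalty, and it depends on the sample size. One would prefer a Poisson or geometric prior, or at least $\lambda_n=1$. One would also like to drop the assumption of Gaussian noise. This paper locates the limits of both improvements.

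1. If $\lambda_n\le c_0\log^3 n$, the posterior is inconsistent whenever the noise fails to be Gaussian and independent of the input (Theorem 2). The same holds for Poisson and geometric priors. This is true for every regression function and every admissible prior on the weights.
2. If $\lambda_n\ge C_0\log^3 n$, the posterior concentrates at the rate $(\lambda_n/n)^{\beta/(2\beta+d)}$ for the same noise distributions (Theorem 3). The threshold is therefore sharp up to a constant factor.
3. The exponent 2 in (1) cannot be lowered even in a correctly specified model. In logistic regression, the critical exponent for $\beta$-Hölder functions of $d$ variables is $2d/(2\beta+d)$ (Theorem 4).

The mechanism is that a DNN can use the low-order digits of its weights as a table of random numbers. It can add these numbers to its output and so imitate a Gaussian location mixture. If the noise is not Gaussian, some such mixture improves the log-likelihood by order $n$. We show that the table costs only $O(n/\log n)$ in log prior mass (Theorem 1). Only the penalty on the width can then stop the posterior from using it.

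## 2. Preliminaries

### 2.1 Notation

We write $[m]=\{1,\dots,m\}$. Inputs $\boldsymbol x=(x^{(1)},\dots,x^{(d)})$ lie in $[0,1]^d$, and $\mathcal H_d^\beta(K)$ is the ball of radius $K$ in the $\beta$-Hölder space. The norm of $L^2(\mathrm P_X)$ is $\|\cdot\|_{\mathrm P}$. The empirical norm and inner product are $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$.

The $N(0,\sigma^2)$ density is $\varphi_\sigma$, and $\phi$ is the sigmoid function. Constants $c,C>0$ may change from line to line. "With high probability" (w.h.p.) means with probability tending to one.

### 2.2 Deep neural networks

Fix $\nu\in[0,1)$ and let $\rho_\nu(z)=\max(z,\nu z)$, so that $\rho_0$ is the ReLU. Let $f_{\boldsymbol\theta}$ be the fully-connected DNN with activation $\rho_\nu$ and $L$ hidden layers of width $r$. Its weights and biases form a vector $\boldsymbol\theta\in\mathbb R^T$, with $T\asymp Lr^2$.

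Let $T_F$ be truncation to $[-F,F]$, and put $g_{\boldsymbol\theta}=T_F\circ f_{\boldsymbol\theta}$. In the statistical results, the depth is $L_n=\lceil C_L\log n\rceil$ for a constant $C_L>0$.

### 2.3 Approximation and memorization results for DNNs

We use three results of Kong and Kim (2024): their Theorem 1, Lemma B.1 and Lemma A.2.

- **(K1)** For $f\in\mathcal H_d^\beta(K)$ and large $k$, some DNN of width $k$ and depth $O(\log k)$, with parameters bounded by a constant, approximates $f$ uniformly within $O(k^{-2\beta/d})$. Identity layers may be added to increase the depth.
- **(K2)** If $\boldsymbol\theta,\boldsymbol\theta'\in[-\kappa,\kappa]^T$ and $\kappa\ge1$, then $\|f_{\boldsymbol\theta}-f_{\boldsymbol\theta'}\|_\infty\le(d+1)(L+1)\{\kappa(r+1)\}^L|\boldsymbol\theta-\boldsymbol\theta'|_\infty$.
- **(K3)** $\rho_0(z)=\{\rho_\nu(z)+\nu\rho_\nu(-z)\}/(1-\nu^2)$.

Our construction also borrows two ideas. First, a pair of wide layers can memorize order $r^2$ real numbers, and such pairs can be stacked (Yun et al., 2019). Second, further layers can read the digits of a stored number. This is the bit extraction technique of Bartlett et al. (1998, 2019).

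Closest in spirit is the work of Harel et al. (2024). They memorize label noise in binary threshold networks using a number of weights close to its entropy.

### 2.4 Consistency and inconsistency results for posteriors

Penalties quadratic in the width are also used by Kong et al. (2023) and Ohn and Lin (2024). For tempered posteriors, a lower bound on the prior mass suffices. This allows overparameterized networks (Castillo and Egels, 2024) and priors independent of $n$ (Nguyen et al., 2026). We study the ordinary posterior.

That rough functions can collectively imitate the truth is the idea behind the counterexamples of Diaconis and Freedman (1993) and Barron et al. (1999). Under misspecification, Grünwald and Langford (2007) proved inconsistency for a specially constructed classification problem. Grünwald and van Ommen (2017) demonstrated it empirically in heteroscedastic linear regression. They explained it by the fact that a mixture of model distributions can fit better than any single one.

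We use that explanation. Our contribution is to prove that the failure occurs for all the priors of Kong and Kim and all noise distributions in a broad class, and to find the penalty at which it stops.

## 3. Generating white noise using fully-connected DNNs

**Theorem 1.** *Fix an integer $B\ge2$, constants $0<c_1<c_2$, and a ReLU network $\psi:\mathbb R^{d+1}\to\mathbb R$ with one hidden layer. There are constants $\kappa$ and $C$ with the following property. For all large $r$ and all $L\in[c_1\log r,c_2\log r]$, there exist an integer $M$ with*
$$C^{-1}r^2\log^3r\le M\le Cr^2\log^3r$$
*and disjoint compact sets $\Theta_{\boldsymbol s}\subset[-\kappa,\kappa]^T$, indexed by $\boldsymbol s=(s_0,\dots,s_{M-1})\in\{0,\dots,B-1\}^M$, such that:*

*(a) if $\boldsymbol\theta\in\Theta_{\boldsymbol s}$, $0\le m<M$ and $m\le Mx^{(1)}\le m+1-r^{-3}$, then $|f_{\boldsymbol\theta}(\boldsymbol x)-\psi(\boldsymbol x,s_m)|\le 1/r$;*

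*(b) $\operatorname{vol}(\Theta_{\boldsymbol s})\ge B^{-M}\exp(-Cr^2\log^2r)$.*

The proof is in Appendix A. We call the set of inputs in (a) the $m$-th *slot*.

The point of the theorem is the factor $B^{-M}$ in (b). Combining a memorization result with (K2) gives only a volume $e^{-CM}$ for some large $C$. That loss would swamp the small likelihood gain available when the noise is nearly Gaussian. In (b), every pattern receives its share $B^{-M}$ up to a factor $e^{-o(M)}$. This is best possible, because the $B^M$ disjoint sets lie in a cube of volume $e^{o(M)}$.

## 4. Posterior inconsistency and concentration

### 4.1 Conditions on the priors and the data

The prior draws $r$ from $\Pi_r$ and then draws $\boldsymbol\theta$ given $r$. The following condition is that of Kong and Kim.

**Assumption 1.** For each $\kappa>0$ there is $\delta_\kappa>0$, independent of $n$ and $r$, such that the prior density of $\boldsymbol\theta$ given $r$ is at least $\delta_\kappa^T$ on $[-\kappa,\kappa]^T$.

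Independent standard Gaussian, Laplace and Cauchy priors all satisfy it.

For regression, the data $\mathcal D^{(n)}$ are $n$ independent copies of $(\boldsymbol X,Y)$, where $Y=f_0(\boldsymbol X)+\xi$. Put $\sigma_0^2=\mathbb E\xi^2$.

**Assumption 2.** The prior on $\sigma^2$ is fixed and independent of $(r,\boldsymbol\theta)$. It has a density that is continuous and positive on $(0,2\sigma_0^2)$.

**Assumption 3.** We have $\|f_0\|_\infty<F$, and $X^{(1)}$ has a bounded density. For some $K_0$, almost surely, $\mathbb E(\xi\mid\boldsymbol X)=0$, $\mathbb E(e^{\xi^2/K_0}\mid\boldsymbol X)\le2$, and $\xi$ has a conditional density bounded by $K_0$.

We call the noise *exactly Gaussian* if its conditional law given $\boldsymbol X$ is $N(0,\sigma_0^2)$ almost surely.

### 4.2 Results on nonparametric regression

Let $\Pi_n(\cdot\mid\mathcal D^{(n)})$ be the posterior under the likelihood
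$$\mathcal L(\boldsymbol\theta,\sigma)=\prod_{i=1}^n\varphi_\sigma\big(Y_i-g_{\boldsymbol\theta}(\boldsymbol X_i)\big).$$

**Theorem 2.** *Let Assumptions 1–3 hold, and suppose that the noise is not exactly Gaussian. There are $c_0,\delta>0$, not depending on the priors, such that if*
$$\Pi_r(r)\ge\exp(-c_0r^2\log^3n)\quad\text{for all $r$ and all large $n$}, \tag{2}$$
*then w.h.p.*
$$\Pi_n\big(\|g_{\boldsymbol\theta}-f_0\|_{\mathrm P}\le\delta\mid\mathcal D^{(n)}\big)\le e^{-\delta n}.$$

Condition (2) holds for geometric and Poisson priors, and for (1) with $1\le\lambda_n=o(\log^3n)$. The theorem applies even when $f_0=0$. It also covers conditionally Gaussian noise whose variance depends on $\boldsymbol x$, however slightly.

**Example 1 (Uniform noise).** Let $\xi$ be uniform on $[-1,1]$ and independent of $\boldsymbol X$, and let $\|f_0\|_\infty\le F-1$. Under Assumptions 1–3 and any of the width priors just listed,
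$$\Pi_n(\sigma>\epsilon\mid\mathcal D^{(n)})\to0\quad\text{in probability, for every }\epsilon>0.$$
The posterior concludes that the data are noiseless.

The next theorem shows that the order $\log^3n$ is sharp. Its proof follows the usual argument for complexity penalties (Barron, Birgé and Massart, 1999).

**Theorem 3.** *Let Assumptions 1–3 hold, let $f_0\in\mathcal H_d^\beta(K)$, and let $C_L$ be sufficiently large. Take $\Pi_r(r)\propto e^{-\lambda_nr^2}$ with $1\le\lambda_n\le\log^5n$. There are constants $C_0$ and $C$ such that*
$$\Pi_n\big(\|g_{\boldsymbol\theta}-f_0\|_{\mathrm P}>C\varepsilon_n\mid\mathcal D^{(n)}\big)\to0$$
*in probability in each of the following cases:*

*(a) $\lambda_n\ge C_0\log^3n$ and $\varepsilon_n=(\lambda_n/n)^{\beta/(2\beta+d)}$;*

*(b) the noise is exactly Gaussian and $\varepsilon_n=n^{-\beta/(2\beta+d)}\log^4n$.*

For instance, take standard Gaussian weights and $\Pi_r(r)\propto e^{-r^2}$. In the setting of Theorem 3, this posterior is consistent **if and only if** the noise is exactly Gaussian. When it is consistent, it is also near-minimax.

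**Remark 1.** The networks used to prove Theorem 2 have only $O(n/\log^2n)$ parameters, all bounded by a constant. The failure therefore requires neither overparameterization nor heavy-tailed weights.

### 4.3 Result on nonparametric logistic regression

Now let $\boldsymbol X$ be uniform on $[0,1]^d$ and $Y\mid\boldsymbol X\sim\operatorname{Bernoulli}(\phi\circ f_0(\boldsymbol X))$. The likelihood is Bernoulli with success probability $\phi\circ g_{\boldsymbol\theta}$, so the model is correctly specified.

**Theorem 4.** *Let $\Pi_r(r)\propto e^{-r^\alpha}$ with $0<\alpha<2$, and let $C_L$ be sufficiently large.*

*(a) If $\alpha>2d/(2\beta+d)$, the posterior is consistent in $\|\cdot\|_{\mathrm P}$ for every $f_0\in\mathcal H_d^\beta(K)$ with $\|f_0\|_\infty\le F$ and every prior satisfying Assumption 1.*

*(b) If $\alpha<2d/(2\beta+d)$, there exist such an $f_0$, a prior satisfying Assumption 1, and $\delta>0$ for which, along a subsequence,*
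$$\Pi_n\big(\|\phi\circ g_{\boldsymbol\theta}-\phi\circ f_0\|_{\mathrm P}\le\delta\mid\mathcal D^{(n)}\big)\to0\quad\text{in probability}.$$

The critical exponent tends to 2 as $d/\beta\to\infty$. Hence Theorem 5 of Kong and Kim becomes false if its width prior is replaced by $e^{-r^\alpha}$ for any $\alpha<2$. For the geometric prior, $\alpha=1$, the boundary is $\beta=d/2$.

Unlike the priors in Theorem 2, the prior in (b) is designed for the purpose and depends on $f_0$.

## 5. Discussion

The penalty in (1) does more than produce adaptation: it protects the posterior against misspecified noise. It can be lowered from $r^2\log^5n$ to a multiple of $r^2\log^3n$ without losing that protection, and no further.

Our results concern draws from the exact posterior as $n\to\infty$. They do not show that the posterior mean is inconsistent, or that a practical sampler would find the networks of Theorem 1. It also remains open whether the correctly specified failure in Theorem 4(b) can occur with standard Gaussian weights.

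## Appendix A. Proofs for Section 3

The network has two parts. A narrow *controller* uses few parameters, all specified to high precision. The remaining *passive* neurons account for almost all the parameters and serve as a memory. We first build the controller from ReLU neurons and convert them to $\rho_\nu$ at the end.

Let $w=\lceil r^{1/4}\rceil$, $R=\lfloor r/2\rfloor$ and $\Lambda=\lfloor cL\rfloor$, where $c$ is a small constant. Let $Q=B^D$ be the largest power of $B$ not exceeding $\sqrt w$. Set
$$M=\Lambda^2R^2D\asymp r^2\log^3r.$$

### A.1 Auxiliary networks

Call a map *elementary* if a ReLU network with $O(1)$ layers, width $O(w)$ and parameters of size $r^{O(1)}$ computes it exactly on the stated inputs.

**Lemma A.1.**

*(a) An elementary map can be computed with $O(1)$ layers, width $O(w)$ and parameters bounded by $w$.*

*(b) The map $v\mapsto\lfloor v\rfloor$ is elementary on $\{v\in[0,r^3]:v-\lfloor v\rfloor\le1-r^{-3}\}$. So is division with remainder of an integer in $[0,r^3]$ by a fixed integer in $[1,r^3]$.*

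*(c) The map $(i,y_1,\dots,y_\Lambda)\mapsto y_i$ is elementary on the set where $i\in[\Lambda]$, $|\boldsymbol y|_\infty\le r^{16}$ and $y_i\ge0$.*

*Proof.* (a) Suppose there are $\ell$ affine layers, with parameters bounded by $w^p$. Divide each weight matrix by $w^p$ and the $i$-th bias vector by $w^{pi}$. By homogeneity, as in Lemma A.1 of Kong and Kim, this divides the output by $w^{p\ell}$. Now append $p\ell$ layers $z\mapsto w\rho_0(z)-w\rho_0(-z)$.

(b) For such $v$ and any integer $i$,
$$\mathbb I(v\ge i)=r^3\{\rho_0(v-i+r^{-3})-\rho_0(v-i)\}.$$
If $v<w^{p+1}$, then $\lfloor v/w^p\rfloor=\sum_{i=1}^{w-1}\mathbb I(v\ge iw^p)$. Subtracting $w^p\lfloor v/w^p\rfloor$ preserves the fractional part of $v$. Thirteen rounds therefore give all base-$w$ digits of $\lfloor v\rfloor$. A fraction with denominator at most $r^3$ has fractional part at most $1-r^{-3}$, which gives the second claim.

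(c) Use $\sum_{i'}\rho_0(y_{i'}-r^{16}|i'-i|)$. ∎

The controller carries values forward by $z=\rho_0(z)-\rho_0(-z)$. Inserting such a layer between consecutive elementary maps keeps all parameters bounded by $w$.

### A.2 The memory

Suppose that the controller holds integers $j,k\in[R]$. Take $2(\Lambda+1)$ consecutive hidden layers and group them into two-layer blocks $l=0,\dots,\Lambda$. In each of these layers, label $R+1$ passive neurons by $0,\dots,R$.

Through its bias and its weights from the controller, each labelled neuron receives a *drive*:

- neuron $k'$ in the first layer of a block receives $k-k'+\frac12$;
- neuron $j'$ in the second layer of a block receives $j-j'+\frac12$.

All other passive neurons have zero bias and zero weights from the controller and the input. The controller reads the sum $S_l$ of the outputs of the labelled neurons in the second layer of block $l$. All other weights from passive neurons to the controller or the output are zero.

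For $l\in[\Lambda]$, let $W^l$ be the $(R+1)\times(R+1)$ weight matrix between the labelled neurons of block $l$. Write $W=(W^1,\dots,W^\Lambda)$. Let $\boldsymbol\vartheta$ collect all other passive-to-passive weights in the network. We restrict these parameters to
$$|W|_\infty\le r^{-8},\qquad|\boldsymbol\vartheta|_\infty\le r^{-16}. \tag{A.1}$$
Let $H_{ljk}(W,\boldsymbol\vartheta)$ be the value of $S_l-S_0$ when the controller holds $(j,k)$.

**Lemma A.2.** *Fix $\boldsymbol\vartheta$ as in (A.1), $\boldsymbol z\in[0,1]^{\Lambda R^2}$ and $\epsilon\in(0,1]$. For large $r$, the set of $W$ satisfying (A.1) and $|r^{13}H(W,\boldsymbol\vartheta)-\boldsymbol z|_\infty\le\epsilon$ contains a cube of side $\epsilon r^{-17}$.*

*Proof.* **Linearization.** By induction over the layers, all passive outputs are bounded by $2r$. The input that a passive neuron receives from other passive neurons is thus at most $2r^{-6}<\frac12$. Hence the pre-activation of each labelled neuron has the sign of its drive. The part of this input that passes through $\boldsymbol\vartheta$ is at most $2r^{-14}$.

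Define $R\times(R+1)$ matrices by
$$U_{jj'}=\nu+(1-\nu)\mathbb I(j'\le j),\qquad V_{kk'}=\rho_\nu(k-k'+\tfrac12).$$
In block $l\ge1$, neuron $j'$ of the second layer outputs
$$U_{jj'}\Big\{j-j'+\tfrac12+\sum_{k'}W^l_{j'k'}V_{kk'}+O(r^{-14})\Big\}.$$
In block 0 the same holds without the sum. Therefore
$$H_{ljk}=(UW^lV^\top)_{jk}+e_{ljk}(W,\boldsymbol\vartheta),\qquad|\boldsymbol e|_\infty\le Cr^{-13}, \tag{A.2}$$
where $\boldsymbol e$ is continuous.

**Right inverses.** Let $\boldsymbol y\in\mathbb R^R$ with $|\boldsymbol y|_\infty\le1$, and put $y_0=y_{-1}=0$. The equation $U\boldsymbol b=\boldsymbol y$ has the bounded solution
$$b_{j}=\frac{y_{j}-y_{j-1}}{1-\nu}\quad(j\ge1),\qquad b_0=-\frac{\nu y_R}{1-\nu}.$$

For $V$, first solve $\sum_{k'=1}^kb_{k'}(k-k'+\frac12)=y_k$ for $k\in[R]$. Taking second differences, with $b_0=0$, gives
$$b_k+b_{k-1}=2(y_k-2y_{k-1}+y_{k-2}),$$
so $|\boldsymbol b|_\infty\le8R$. Since $\rho_\nu(z)=(1-\nu)\rho_0(z)+\nu z$, the vector $V\boldsymbol b/(1-\nu)$ equals $\boldsymbol y$ plus an affine function of $k$ with coefficients $O(R^3)$. Columns 0 and 1 of $V$ are $k+\frac12$ and $k-\frac12$, so they cancel this function with coefficients $O(R^3)$.

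The linear map $W\mapsto(UW^lV^\top)_l$ therefore has a linear right inverse $\mathcal E$, of norm $O(r^3)$ between maximum norms.

**Solving exactly.** By (A.2), the continuous map $W\mapsto\mathcal E\{r^{-13}\boldsymbol z-\boldsymbol e(W,\boldsymbol\vartheta)\}$ sends the cube $|W|_\infty\le r^{-8}/2$ into itself. Brouwer's theorem gives a fixed point $W^*$. It satisfies $r^{13}H(W^*,\boldsymbol\vartheta)=\boldsymbol z$.

Finally, change $W$ by at most $\eta$ in each entry, staying within (A.1). The largest change $\Delta_p$ of a passive pre-activation in layer $p$ satisfies $\Delta_p\le2r^2\eta+r^{-7}\Delta_{p-1}$. Hence $\Delta_p\le4r^2\eta$, and $H$ changes by at most $8r^3\eta$. Take $\eta=\epsilon r^{-17}$. ∎

### A.3 Proof of Theorem 1

**Encoding.** Using mixed-radix expansion, identify $m\in\{0,\dots,M-1\}$ with an address
$$(l,j,k,i,t)\in[\Lambda]\times[R]\times[R]\times[\Lambda]\times[D].$$
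Given $\boldsymbol s$, put
$$a_{ljki}=\sum_{t=1}^Ds_{(l,j,k,i,t)}B^{t-1}\in\{0,\dots,Q-1\},\qquad z_{ljk}=\sum_{i=1}^\Lambda a_{ljki}(2Q)^{-i}.$$
Let $\Omega_{\boldsymbol s}$ be the set of $(W,\boldsymbol\vartheta)$ satisfying (A.1) and
$$0\le r^{13}H_{ljk}(W,\boldsymbol\vartheta)-z_{ljk}\le\tfrac12(2Q)^{-\Lambda}\quad\text{for all }l,j,k.$$
These sets are compact. They are disjoint, because different patterns give different multiples of $(2Q)^{-\Lambda}$ in some coordinate $z_{ljk}$.

Apply Lemma A.2 at the midpoints of these intervals, and integrate over $\boldsymbol\vartheta$. This gives
$$\operatorname{vol}(\Omega_{\boldsymbol s})\ge r^{-16T}\Big\{\tfrac14r^{-17}(2Q)^{-\Lambda}\Big\}^{\Lambda(R+1)^2}\ge B^{-M}e^{-Cr^2\log^2r}. \tag{A.3}$$
The last step uses $Q^{\Lambda^2R^2}=B^M$, $\Lambda=O(\log r)$ and $T=O(r^2\log r)$.

**Decoding.** Let $\boldsymbol x$ lie in slot $m$, and let $(W,\boldsymbol\vartheta)\in\Omega_{\boldsymbol s}$. The controller does not depend on $\boldsymbol s$. It performs the following steps.

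1. It computes $m=\lfloor Mx^{(1)}\rfloor$ and the address $(l,j,k,i,t)$, by Lemma A.1(b).
2. It drives the memory with $(j,k)$ and records $S_0,\dots,S_\Lambda$. It then selects $h_0=r^{13}(S_l-S_0)$, by Lemma A.1(c).
3. For $p=1,\dots,\Lambda$, it computes $a_p=\lfloor2Qh_{p-1}\rfloor$ and $h_p=2Qh_{p-1}-a_p$.
4. It selects $a_i$ and finds its $t$-th base-$B$ digit, which is $s_m$.
5. It outputs $r\,\psi(\boldsymbol x,s_m)$.

To justify step 3, define the remainders $h_p$ using the intended digits $a_{ljkp}$. The definition of $\Omega_{\boldsymbol s}$ gives $h_\Lambda\in[0,\frac12]$. The relation $h_{p-1}=(a_{ljkp}+h_p)/(2Q)$ then gives $h_p\in[0,\frac12]$ for every $p$. So Lemma A.1(b) applies in each round and returns $a_p=a_{ljkp}$.

The digit in step 4 is a function of the integer $a_i+Q(t-1)$, which takes $QD\le w$ values. Linear interpolation computes it with one hidden layer.

The controller has width $O(w)$ and depth $O(\Lambda)$. For small $c$ its depth is at most $L$, and we pad it to $L$ with identity layers.

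**Bounding the parameters.** We make three changes, none of which alters $(W,\boldsymbol\vartheta)$.

- Divide the first-layer weights and all biases by $r$. By homogeneity, the output becomes $\psi(\boldsymbol x,s_m)$.
- Replace each controller neuron by $w$ copies, and divide its outgoing weights by $w$.
- Replace each controller neuron by two $\rho_\nu$ neurons, using (K3).

All parameters are now bounded by $1/(1-\nu^2)$. The controller has width $O(w^2)=O(\sqrt r)$, which leaves at least $R+1$ passive neurons in each layer.

**Volume.** There are $O(Lr^{3/2})$ parameters other than $(W,\boldsymbol\vartheta)$. By (K2), each may vary by $\exp(-C\log^2r)$ while the output changes by at most $1/r$ in total. Let $\Theta_{\boldsymbol s}$ be the product of $\Omega_{\boldsymbol s}$ with this small cube. Then (a) holds, with $\kappa=1+1/(1-\nu^2)$. The cube has volume at least $\exp(-Cr^{3/2}\log^3r)$, so (b) follows from (A.3). ∎

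## Appendix B. Proofs for Section 4

Let $Z_n=\int\mathcal L\,d\Pi$ be the marginal likelihood. The *contribution* of a set of parameters is the same integral restricted to that set.

### B.1 Auxiliary lemmas for inconsistency

For measurable $\psi:[0,1]^{d+1}\to[-F,F]$ and $0<\tau\le\sigma_0$, define
$$\ell(\psi,\tau)=\mathbb E\log\int_0^1\varphi_\tau\big(Y-\psi(\boldsymbol X,u)\big)\,du.$$
Also put $\ell_0=\mathbb E\log\varphi_{\sigma_0}(\xi)=-\frac12\log(2\pi e\sigma_0^2)$.

**Lemma B.1.** *Let Assumptions 1–3 hold. For every $\psi$, $\tau$ and $\epsilon>0$ there is $c_0>0$, not depending on the priors, such that (2) implies $\log Z_n\ge n\{\ell(\psi,\tau)-\epsilon\}$ w.h.p.*

*Proof.* For $|v|\le F$ and $\sigma^2\in[\tau^2,2\tau^2]$, the function $\log\varphi_\sigma(y-v)$ and its derivatives in $v$ and $\sigma^2$ are bounded in absolute value by $C(1+y^2)$.

Dominated convergence therefore allows three approximations. We replace $\psi$ by a continuous function, the integral by a Riemann sum, and the continuous function by a shallow ReLU network (Leshno et al., 1993). This gives an integer $B\ge2$ and a network $\tilde\psi$ for which
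$$q(y\mid\boldsymbol x)=\frac1B\sum_{b=0}^{B-1}\varphi_\tau\big(y-T_F\tilde\psi(\boldsymbol x,b)\big)$$
satisfies $\mathbb E\log q(Y\mid\boldsymbol X)\ge\ell(\psi,\tau)-\epsilon/4$.

Apply Theorem 1 to $\tilde\psi$ with $r=\lceil(An/\log^3n)^{1/2}\rceil$, where $A$ is a large constant. For large $n$ we have $M\ge cAn$, with $c$ independent of $A$.

Let $I$ be the set of indices $i$ such that $\boldsymbol X_i$ lies in a slot $m_i$ containing no other observation. Since $X^{(1)}$ has a bounded density,
$$\mathbb E|I^c|\le Cn(n/M+r^{-3}).$$
Changing one input changes $|I^c|$ by at most 3. The bounded differences inequality thus gives $|I^c|\le Cn/A$ w.h.p. By the Cauchy–Schwarz inequality and the law of large numbers, w.h.p.
$$\sum_{i\notin I}(1+Y_i^2)\le Cn/\sqrt A.$$

Hence, uniformly over $\boldsymbol s$, $\boldsymbol\theta\in\Theta_{\boldsymbol s}$ and $\sigma^2\in[\tau^2,\tau^2+1/n]$,
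$$\mathcal L(\boldsymbol\theta,\sigma)\ge e^{-Cn/\sqrt A-Cn/r}\prod_{i\in I}\varphi_\tau\big(Y_i-T_F\tilde\psi(\boldsymbol X_i,s_{m_i})\big).$$
The slots $m_i$ are distinct. The average of the last product over $\boldsymbol s$ is therefore $\prod_{i\in I}q(Y_i\mid\boldsymbol X_i)$.

By Assumption 1 and Theorem 1(b), each $\Theta_{\boldsymbol s}$ has conditional prior mass at least $B^{-M}e^{-O(n/\log n)}$. The interval for $\sigma^2$ has mass at least $c/n$, and $\Pi_r(r)\ge e^{-2c_0An}$. Sum over the disjoint sets $\Theta_{\boldsymbol s}$, and restore the indices outside $I$. This gives, w.h.p.,
$$\log Z_n\ge\sum_{i=1}^n\log q(Y_i\mid\boldsymbol X_i)-Cn/\sqrt A-2c_0An-o(n).$$
Choose $A$ large and then $c_0$ small, and apply the law of large numbers. ∎

**Lemma B.2.** *Under Assumption 3, if the noise is not exactly Gaussian, then $\ell(\psi,\tau)>\ell_0$ for some $\psi$ and $\tau$.*

*Proof.* Put $\zeta=\xi/\sigma_0$. Let $\mathrm{He}_j$ be the probabilists' Hermite polynomials, and let $h_j(\boldsymbol X)=\mathbb E\{\mathrm{He}_j(\zeta)\mid\boldsymbol X\}$. The Gaussian law is determined by its moments, so $\mathbb E|h_j(\boldsymbol X)|>0$ for some $j\ge1$. Fix this $j$.

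Gauss–Hermite quadrature gives distinct nodes $z_0,\dots,z_j$ and positive probabilities $p_k$ with $\sum_kp_k\mathrm{He}_m(z_k)=0$ for $1\le m\le j$. The matrix $(\mathrm{He}_m(z_k))_{0\le m,k\le j}$ is invertible. So for small $b>0$ there are numbers $v_k$ with $|v_k|<p_k$ and
$$\sum_kv_k\mathrm{He}_m(z_k)=b\,\mathbb I(m=j),\qquad0\le m\le j.$$
Then $p_k(\boldsymbol x)=p_k+v_k\operatorname{sign}h_j(\boldsymbol x)$ defines a probability vector.

For small $\eta>0$, let $\psi(\boldsymbol x,\cdot)$ equal $f_0(\boldsymbol x)+\sigma_0\eta z_k$ on an interval of length $p_k(\boldsymbol x)$, for each $k$. These values lie in $[-F,F]$ because $\|f_0\|_\infty<F$. Put $\tau=\sigma_0\sqrt{1-\eta^2}$. Then $\ell(\psi,\tau)-\ell_0=\mathbb E\,\Gamma(\eta)$, where
$$\Gamma(\eta)=\log\sum_kp_k(\boldsymbol X)\frac{\varphi_{\sqrt{1-\eta^2}}(\zeta-\eta z_k)}{\varphi_1(\zeta)}.$$

By Mehler's formula, the ratio inside the sum equals $\sum_{m\ge0}\eta^m\mathrm{He}_m(z_k)\mathrm{He}_m(\zeta)/m!$. The Taylor polynomial of $\Gamma$ of degree $j$ at zero is therefore
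$$\frac{b\eta^j}{j!}\,\mathrm{He}_j(\zeta)\operatorname{sign}h_j(\boldsymbol X).$$

To bound the remainder, note that $\Gamma$ is the logarithm of a finite sum of exponentials. The exponents are quadratic in $\zeta$, with coefficients smooth in $\eta$. Each derivative of $\Gamma$ is a polynomial in the derivatives of these exponents and in the normalized summands, which lie in $[0,1]$. Hence $|\Gamma^{(j+1)}(\eta)|\le C(1+\zeta^2)^{j+1}$ for $|\eta|\le\frac12$. It follows that
$$\mathbb E\,\Gamma(\eta)=\frac{b\eta^j}{j!}\,\mathbb E|h_j(\boldsymbol X)|+O(\eta^{j+1}),$$
which is positive for small $\eta$. ∎

### B.2 Proofs of Theorem 2 and Example 1

*Proof of Theorem 2.* By Lemmas B.1 and B.2, there are $\gamma,c_0>0$ such that (2) implies $Z_n\ge e^{n(\ell_0+2\gamma)}$ w.h.p. Choose $\epsilon\in(0,\sigma_0/2)$ with $\log\{\sigma_0/(\sigma_0-2\epsilon)\}\le\gamma$. We split the ball $\{\|g_{\boldsymbol\theta}-f_0\|_{\mathrm P}\le\delta\}$ into two parts.

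First suppose that $\|g_{\boldsymbol\theta}-f_0\|_n\le\epsilon$. W.h.p. $\|\xi\|_n\ge\sigma_0-\epsilon$, and maximizing over $\sigma$ gives
$$\mathcal L(\boldsymbol\theta,\sigma)\le\big(2\pi e\|Y-g_{\boldsymbol\theta}\|_n^2\big)^{-n/2}\le e^{n(\ell_0+\gamma)}.$$
So this part contributes at most $e^{n(\ell_0+\gamma)}$.

For the other part, fix $(\boldsymbol\theta,\sigma)$ in the ball. The bound on the noise density gives
$$\mathbb E\{\mathcal L(\boldsymbol\theta,\sigma)\mid\boldsymbol X_1,\dots,\boldsymbol X_n\}\le K_0^n. \tag{B.1}$$
The variable $(g_{\boldsymbol\theta}-f_0)^2(\boldsymbol X)$ lies in $[0,4F^2]$ and has mean at most $\delta^2$. Chernoff's bound therefore gives, for any $t>0$,
$$\mathbb P(\|g_{\boldsymbol\theta}-f_0\|_n>\epsilon)\le e^{-nt\epsilon^2}\Big(1+\frac{\delta^2e^{4F^2t}}{4F^2}\Big)^n.$$
Choose $t$ large and then $\delta$ small, so that $K_0^n$ times this bound is at most $e^{n\ell_0}$. By Fubini's theorem and Markov's inequality, this part also contributes at most $e^{n(\ell_0+\gamma)}$ w.h.p.

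The ball thus has posterior mass at most $2e^{-\gamma n}$. Decreasing $\delta$ below $\gamma$ completes the proof. ∎

*Proof of Example 1.* Take $\psi(\boldsymbol x,u)=f_0(\boldsymbol x)+2u-1$. Dominated convergence gives $\ell(\psi,\tau)\to-\log2$ as $\tau\to0$. The listed width priors satisfy (2) for every $c_0$. So Lemma B.1 gives $Z_n\ge2^{-n}e^{-\gamma n}$ w.h.p., for every $\gamma>0$.

For $\sigma>\epsilon$ we have $\mathbb E\mathcal L(\boldsymbol\theta,\sigma)\le2^{-n}p^n$, where $p=\int_{-1}^1\varphi_\epsilon<1$. Choose $\gamma<-\log p$ and apply Markov's inequality. ∎

### B.3 Auxiliary lemmas for concentration

Put $u_r=(r^2\log^3n/n)^{1/2}$. The next lemma uses the counting argument of Bartlett et al. (2019).

**Lemma B.3.** *Let $r\le\sqrt n$. On any set of at most $n^2$ points, the functions $g_{\boldsymbol\theta}$ of width $r$ have a $1/n$-cover in the maximum norm with at most $\exp(Cr^2\log^3n)$ elements.*

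*Proof.* Any $N$ polynomials of degree at most $p$ in $T$ variables have at most $(8epN)^T$ sign vectors (Warren, 1968; Goldberg and Jerrum, 1995).

Fix the signs of the pre-activations in the first $l-1$ layers at all the points. The pre-activations of layer $l$ are then polynomials in $\boldsymbol\theta$ of degree at most $l$. At the output, compare $f_{\boldsymbol\theta}$ at each point with all multiples of $1/n$ in $[-F,F]$.

Each of these $L_n+1$ stages multiplies the number of cells by at most $n^{CT}$. Within a final cell, $g_{\boldsymbol\theta}$ varies by at most $1/n$ at each point. Finally, $TL_n\log n=O(r^2\log^3n)$. ∎

**Lemma B.4.** *Suppose that $\xi$ is conditionally centered and uniformly sub-Gaussian given $\boldsymbol X$. W.h.p., for all $r$ with $u_r\le1$ and all $\boldsymbol\theta$ of width $r$, the function $\Delta=g_{\boldsymbol\theta}-f_0$ satisfies*
$$|\langle\xi,\Delta\rangle_n|\le Cu_r(\|\Delta\|_n+u_r),\qquad\|\Delta\|_{\mathrm P}\le2\|\Delta\|_n+Cu_r.$$

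*Proof.* Condition on the inputs. For each element $v$ of the cover in Lemma B.3, the event $|\langle\xi,v-f_0\rangle_n|>Au_r\|v-f_0\|_n$ has probability at most $2e^{-cA^2nu_r^2}$. For large $A$, take a union bound over $v$ and $r$. The discretization error is at most $\|\xi\|_n/n$, which is at most $u_r^2$ w.h.p. This proves the first inequality.

For the second, we use Theorem 11.2 of Györfi et al. (2002). For a class of functions bounded by $b$, it states that
$$\mathbb P\big(\exists\Delta:\|\Delta\|_{\mathrm P}>2\|\Delta\|_n+\epsilon\big)\le3\,\mathbb E(\mathcal N)\,e^{-n\epsilon^2/(288b^2)}.$$
Here $\mathcal N$ is the empirical $L^2$ covering number on $2n$ sample points at radius $\sqrt2\epsilon/24$. Take $\epsilon=Cu_r$, use Lemma B.3, and sum over $r$. ∎

### B.4 Proof of Theorem 3

Put $v_0=\|\xi\|_n^2$ and $\mathcal L^*=(2\pi ev_0)^{-n/2}$. This is the likelihood of $f_0$ maximized over $\sigma$. We work on the event of Lemma B.4, with $v_0$ close to $\sigma_0^2$. There $v=\|Y-g_{\boldsymbol\theta}\|_n^2$ satisfies
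$$\tfrac12\|\Delta\|_n^2-Cu_r^2\le v-v_0\le2\|\Delta\|_n^2+Cu_r^2.$$

Choose a small constant $c_*$ so that $v\ge\sigma_0^2/2$ whenever $u_r\le c_*$. For such $r$, both $v$ and $v_0$ lie in a fixed compact subset of $(0,\infty)$. Hence, for every $\sigma$,
$$\log(\mathcal L/\mathcal L^*)\le-\tfrac n2\log(v/v_0)\le-cn\|\Delta\|_{\mathrm P}^2+C_1r^2\log^3n. \tag{B.2}$$
For $\sigma^2\in[v_0,v_0+1/n]$ we also have
$$\log(\mathcal L/\mathcal L^*)\ge-Cn(\|\Delta\|_\infty^2+u_r^2). \tag{B.3}$$

Define
$$\bar\lambda=\max(\lambda_n,\log^3n),\qquad e_n=(\bar\lambda/n)^{\beta/(2\beta+d)},\qquad k=\lceil e_n^{-d/(2\beta)}\rceil,$$
so that $\bar\lambda k^2\asymp ne_n^2$. By (K1) and (K2), there is a cube of bounded parameters of width $k$, with side $e^{-C\log^2n}$, on which $\|\Delta\|_\infty\le Ce_n$. Its conditional prior mass is at least $e^{-Ck^2\log^3n}$. Since $\Pi_r(k)\ge e^{-\lambda_nk^2}$, inequality (B.3) yields
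$$Z_n\ge\mathcal L^*e^{-Cne_n^2}. \tag{B.4}$$

**(a)** The widths with $u_r>c_*$ have prior mass at most $e^{-C_0c_*^2n/2}$. By (B.1), their expected contribution is at most $K_0^ne^{-C_0c_*^2n/2}$. Since $Z_n\ge e^{n(\ell_0-1)}$ w.h.p., their posterior mass vanishes if $C_0$ is large.

Also take $C_0\ge2C_1$. Then
$$\sum_r\Pi_r(r)e^{C_1r^2\log^3n}\le e^{\lambda_n}\le e^{ne_n^2}.$$
By (B.2) and (B.4), the remaining parameters with $\|\Delta\|_{\mathrm P}>Ae_n$ have posterior mass at most $\exp\{(C-cA^2)ne_n^2\}$. This tends to zero for large $A$.

**(b)** Let $\mathcal L_0\le\mathcal L^*$ be the true likelihood, and put $r_*^2=Ane_n^2$. The contribution of $\{r>r_*\}$, divided by $\mathcal L_0$, has expectation $\Pi_r(r>r_*)\le Ce^{-r_*^2}$. By (B.4), this set has vanishing posterior mass for large $A$.

On $\{r\le r_*\}$, inequalities (B.2) and (B.4) give concentration at the rate
$$e_n+u_{r_*}=O\big(n^{-\beta/(2\beta+d)}\log^4n\big).\qquad∎$$

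### B.5 Proof of Theorem 4

Put $t=d/(2\beta+d)$ and $\xi=Y-\phi\circ f_0(\boldsymbol X)$. Let $\mathcal L^*$ now be the true likelihood. By Taylor's formula,
$$c\|\Delta\|_n^2\le\langle\xi,\Delta\rangle_n-\tfrac1n\log(\mathcal L/\mathcal L^*)\le C\|\Delta\|_n^2.$$
So (B.2)–(B.4) hold as before, with $\bar\lambda=\log^3n$.

**(a)** Repeat the proof of Theorem 3(b) with $r_*=(Ane_n^2)^{1/\alpha}$. Since $\alpha>2t$, we have $u_{r_*}\to0$.

**(b)** Since $1-2\beta/d=2-1/t<t$, we can choose
$$\max(\alpha/2,\,1-2\beta/d)<t_1<t_2<t_3<t.$$
Put $k_n=\lceil n^{t_2/2}\rceil$ and $\eta_n=n^{(t_3-1)/2}$. Let $\mathcal G_n$ be the class of functions $g_{\boldsymbol\theta}$ of width at most $k_n$.

*Step 1: a function that narrow networks cannot approximate.* Let $\mathcal H$ be the closed Hölder ball of radius $\min(K,F/2)$, with the metric of the Hölder norm. Let $E_N$ be the closed set of $f\in\mathcal H$ whose $L^2$ distance from $\mathcal G_n$ is at most $\eta_n$ for all $n\ge N$.

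Suppose that $E_N$ contains a Hölder ball. Such a ball contains $\exp(c\eta^{-d/\beta})$ functions that are $5\eta$-separated in $L^2$, for all small $\eta$ (Tsybakov, 2009, Section 2.6). Since $\eta_n^{-d/\beta}\gg n^t$, the class $\mathcal G_n$ then contains $\lceil e^{n^t}\rceil$ functions that are $\eta_n$-separated.

Any two of them differ by more than $2/n$ on a set of measure at least $c\eta_n^2$. By a union bound, some set of $n^2$ points separates all pairs in this way. This contradicts Lemma B.3, because $t_2<t$.

So each $E_N$ is nowhere dense. By Baire's theorem, some $f_0\in\mathcal H$ has distance greater than $\eta_n$ from $\mathcal G_n$ for infinitely many $n$. We restrict attention to these $n$.

*Step 2: a random network that imitates $f_0$.* For a small constant $\delta>0$, define
$$f^\pm=\phi^{-1}(\phi\circ f_0\pm2\delta).$$
These functions are $\beta$-Hölder, with $\|f^\pm\|_\infty<F$. By (K1), networks $\hat f^\pm$ of width $\lceil\sqrt n\rceil$ and depth at most $L_n/2$ approximate them within $Cn^{-\beta/d}$.

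Put $r_n=\lceil n^{t_1/\alpha}\rceil$ and $r'=\lfloor r_n/\log n\rfloor$. Apply Theorem 1 with one input, width $r'$, depth $\lfloor L_n/2\rfloor$, $B=2$ and $\psi(x,u)=u$. Since $t_1/\alpha>\frac12$, it provides tables of $M\ge n^{1+\gamma}$ bits, for some $\gamma>0$.

Take a fixed number $J>1/\gamma$ of such tables, filled with independent fair bits. Feed the fractional part of $M^{j-1}x^{(1)}$ to table $j$. That table is then read at the $j$-th base-$M$ digit of $x^{(1)}$. Let $b(\boldsymbol x)$ be the parity of the $J$ bits read.

Outside a set of measure at most $J(r')^{-3}=o(1/n)$, Lemma A.1(b) computes these fractional parts exactly. The sum of the table outputs is then within $\frac14$ of the sum of the bits. A fixed piecewise linear function therefore recovers $b(\boldsymbol x)$. The network
$$\hat f^-+\rho_0\{\hat f^+-\hat f^--2F(1-b)\}$$
equals $\hat f^+$ where $b=1$ and $\hat f^-$ where $b=0$. By (K3), it fits in width $r_n$ and depth $L_n$.

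The base-$M$ digits of $X^{(1)}$ are independent and uniform. So the probability that some observation shares its entry in all $J$ tables is at most $n(n/M)^J\to0$. When every observation has an entry of its own in some table, the bits $b(\boldsymbol X_i)$ are independent and fair.

W.h.p., the likelihood averaged over the tables is therefore the Bernoulli likelihood with success probability
$$\tfrac12(\phi\circ\hat f^++\phi\circ\hat f^-)=\phi\circ f_0+O(n^{-\beta/d}).$$
The logarithm of its ratio to $\mathcal L^*$ has mean and variance $O(n^{1-2\beta/d})$. The averaged likelihood is thus at least $\mathcal L^*e^{-n^{t_1}}$ w.h.p.

*Step 3: the prior.* Let $\mu_{r_n}$ be the law of the parameters of this random network, plus a uniform perturbation small enough to change the output by at most $1/n$. The perturbation changes the likelihood by a bounded factor. For $r\ne r_n$, let $\mu_r$ be an absolutely continuous law under which $g_{\boldsymbol\theta}\equiv F$. Define the prior given $r$ as
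$$(1-e^{-T})\mu_r+e^{-T}N(0,I_T).$$
It satisfies Assumption 1 with $\delta_\kappa=e^{-1}\varphi_1(\kappa)$. Step 2 gives $Z_n\ge\mathcal L^*e^{-3n^{t_1}}$ w.h.p.

For large $n$, every $\mu_r$ is supported on $\{\|\phi\circ g_{\boldsymbol\theta}-\phi\circ f_0\|_{\mathrm P}>\delta\}$. It remains to bound the contribution of the Gaussian components.

- Those with $r\le k_n$ contribute at most $\mathcal L^*e^{-cn^{t_3}}$, by Step 1 and (B.2).
- Those with $r>k_n$ have total prior mass at most $e^{-n^{t_2}}$. By Markov's inequality, they contribute at most $\mathcal L^*e^{-n^{t_2}/2}$ w.h.p.

Both contributions are negligible compared with $Z_n$. ∎
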